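# BOUNDARY CROSSING PROBABILITIES AND A DARLING–ERDŐS THEOREM FOR MONOTONE PERCENTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

Suppose that a nondecreasing percentile regression function is estimated at a point $t$ after every new observation. Assume that near $t$ the function behaves like a power of some order $\gamma>0$, the response density is smooth and positive, and the observation points are evenly spread. We find the asymptotic probability that the normalized error never crosses a high nondecreasing boundary after a late starting time. The formula contains the first zero of the Airy function and one constant, depending only on $\gamma$, which is expressed as a limit. It yields a Darling–Erdős theorem and the second and third terms of the law of the iterated logarithm. Under corresponding assumptions the results also hold for monotone least squares and for Grenander's estimator.

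*AMS subject classifications.* Primary 62G20; Secondary 60F15, 60G70.

*Key words and phrases.* Monotone regression, percentile estimation, boundary crossing, Darling–Erdős theorem, Airy function.

**1. Introduction.** Let $t_1,t_2,\dots$ be observation points in $[0,1]$, and let $Y_1,Y_2,\dots$ be independent, $Y_j$ having distribution function $F_{t_j}$. Fix $p$ in $(0,1)$ and suppose that $\xi(s)=\inf\{y\mid F_s(y)\ge p\}$ is nondecreasing in $s$. Casady and Cryer (1976) studied the estimator

$$\hat\xi_n(t_i)=\max_{r\le t_i}\ \min_{s\ge t_i}\ \big(\text{sample $p$th percentile of }\{Y_j\mid j\le n,\ r\le t_j\le s\}\big),\tag{1.1}$$

extended to $[0,1]$ in any monotone way. For Lipschitz $\xi$ they bounded its error at a point by $O((\log\log n/n)^{1/4})$ almost surely.

Behind such a bound lies the question of how the error behaves along the whole sequence of sample sizes. For sums of independent variables there are three answers, of increasing precision. The law of the iterated logarithm gives the envelope to first order. The test of Kolmogorov and Erdős (1942) decides which boundaries are crossed infinitely often. The theorem of Darling and Erdős (1956) evaluates the probability of a crossing.

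For monotone estimators the published work known to us reaches the first of these. Wright (1981, 1984) found the limit distributions of monotone mean and percentile regression at a point where the curve behaves like a power $\gamma$. Groeneboom (1989) determined the tail of the limit distribution for $\gamma=1$. Dümbgen, Wellner and Wolff (2016) proved a law of the iterated logarithm, with its constant, for Grenander's estimator when $\gamma=1$. Durot, Kulikov and Lopuhaä (2012) obtained an extreme value limit for the maximum error over $t$ at a single sample size.

We give the third answer for every $\gamma>0$, and the other two follow from it. For example, let $\gamma=1$, let $Z_n$ be the normalized error defined in Section 2, and put $a_n=(6\log\log n)^{1/3}$. Under the assumptions of that section,

$$\frac{a_n^2}{2}\Big(\max_{m\le n}Z_m-a_n+\frac{2^{2/3}\omega}{a_n}-\frac{4\log a_n}{a_n^2}\Big)$$

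has a Gumbel limit, where $-\omega=-2.338\ldots$ is the largest zero of the Airy function. Moreover $Z_n<a_n$ for all large $n$, with probability one. Thus the estimator eventually stays below its iterated logarithm envelope, whereas a Gaussian random walk crosses its own infinitely often.

Section 2 states and proves the crossing formula. There are two intermediate results: a strong approximation of $Z_n$ by a stationary process, and the exact tail of Wright's limit distribution for every $\gamma$. The stationary process is not Gaussian, and the main work is to describe its high excursions. Section 3 treats random observation points, least squares and Grenander's estimator.

**2. The main results.** Fix $t$ in $(0,1)$ and let $G_n$ be the empirical distribution function of $t_1,\dots,t_n$. We assume that there are positive constants $\alpha,\beta,\gamma,\eta,g$ such that, as $s\to t$ and $u\to0$,

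$$\xi(s)-\xi(t)=\beta\,\mathrm{sgn}(s-t)|s-t|^\gamma\,(1+O(|s-t|^\eta)),\tag{2.1}$$

$$F_s(\xi(s)+u)-p=\alpha u\,(1+O(|s-t|^\eta+|u|^\eta)),\tag{2.2}$$

and, uniformly in $s\in[0,1]$ and $n\ge2$,

$$n(G_n(s)-G_n(t))=gn(s-t)+O\big(n|s-t|^{1+\eta}+(1+n|s-t|)^{1/2}\log n\big).\tag{2.3}$$

Example 2.10 and Corollary 3.1 illustrate these conditions. Put $\sigma^2=p(1-p)/\alpha^2$, $k=2+1/\gamma$ and

$$c_n=\beta^{1/(2\gamma+1)}\Big(\frac{\sigma^2}{gn}\Big)^{1/k},\qquad Z_n=\frac{\hat\xi_n(t)-\xi(t)}{c_n}.$$

Define $\Psi(z)=A_1z^k+A_2z^{k/3}-A_3\log z$ and $\Psi(\infty)=\infty$, where

$$A_1=\frac{\gamma^2}{(\gamma+1)(2\gamma+1)},\qquad A_2=\frac{3\gamma^{2/3}\omega}{2^{1/3}(2\gamma+1)},\qquad A_3=\frac{5\gamma+7}{6\gamma}.$$

For $\gamma=1$ this is $\Psi(z)=z^3/6+2^{-1/3}\omega z-2\log z$.

THEOREM 2.1. *Assume (2.1)–(2.3). There is a constant $K\in(0,\infty)$, depending only on $\gamma$, such that*

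$$P\{Z_n\le z_n\text{ for all }n\ge M\}-\exp\Big(-K\sum_{n\ge M}n^{-1}e^{-\Psi(z_n)}\Big)\to0$$

*as $\min(M,z_M)\to\infty$, uniformly over nondecreasing sequences $\{z_n\}$ in $(0,\infty]$. The same holds with $|Z_n|$ and $2K$ in place of $Z_n$ and $K$.*

The constant is given by (2.16) below; we do not have it in closed form. We draw three consequences, each under (2.1)–(2.3), before giving the proof.

COROLLARY 2.2. *If $b_N\to\infty$ and $\Psi(b_N)-\log\log N\to x$, then*

$$P\{\max_{n\le N}Z_n\le b_N\}\to\exp(-Ke^{-x}),\qquad P\{\max_{n\le N}|Z_n|\le b_N\}\to\exp(-2Ke^{-x}).$$

PROOF. Take $z_n=b_N$ for $n\le N$ and $z_n=\infty$ afterwards. Let $M\to\infty$ so slowly that $\log M=o(\log N)$ and $P\{\max_{n<M}|Z_n|>b_N\}\to0$. ∎

COROLLARY 2.3. *If $z_n\uparrow\infty$, then $P\{Z_n>z_n\text{ i.o.}\}$ is $0$ or $1$ according as $\sum n^{-1}e^{-\Psi(z_n)}$ converges or diverges.*

PROOF. The probability in Theorem 2.1 increases to $1-P\{Z_n>z_n\text{ i.o.}\}$ as $M\to\infty$. ∎

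COROLLARY 2.4. *Let $\gamma=1$, $a_n=(6\log\log n)^{1/3}$ and $a_n^*=a_n-2^{2/3}\omega/a_n$. Then*

$$P\{\tfrac12a_n^2(\max_{m\le n}Z_m-a_n^*)-2\log a_n\le x\}\to\exp(-Ke^{-x}),$$

$$P\{\limsup_n\ a_n^2(Z_n-a_n^*)/\log a_n=10\}=1.$$

PROOF. If $y=O(\log a_n)$, then $\Psi(a_n^*+2y/a_n^2)=\log\log n+y-2\log a_n+o(1)$. Use Corollary 2.2 with $y=2\log a_n+x$. Then use Corollary 2.3 with $y=\theta\log a_n$, for which the series converges exactly when $\theta>5$. ∎

Theorem 2.1 also gives exact asymptotic coverage over an infinite horizon. Fix $a>0$ and let $z_{n,M}$ be the large root of $2Ke^{-\Psi(z)}=a\log M/(\log n)^2$. The probability that $\hat\xi_n(t)\pm c_nz_{n,M}$ covers $\xi(t)$ for every $n\ge M$ then tends to $e^{-a}$. Here $c_n$ is regarded as known.

We now introduce the approximating process. Below, $c$ and $C$ denote positive constants whose values may change.

DEFINITION 2.5. Let $W_\tau(x)$, $\tau\ge0$, $x\in\mathbb R$, be a standard Brownian sheet, the halves $x>0$ and $x<0$ being independent. Put

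$$\phi(u)=\frac{|u|^{\gamma+1}}{\gamma+1},\qquad B_\ell(u)=e^{-\ell/k}\,W_{e^\ell}\big(e^{-\ell/(2\gamma+1)}u\big).$$

Let $\zeta(\ell)$ be the left derivative at $0$ of the greatest convex minorant of $B_\ell+\phi$.

By scaling, each $B_\ell$ is a two-sided Brownian motion and $\zeta$ is stationary. For a function $f$ write $\Delta f=\inf_{u\ge0}f(u)-\inf_{u\le0}f(u)$. Groeneboom's switching relation takes the form

$$\zeta(\ell)>z\iff\Delta X_{\ell,z}>0,\qquad X_{\ell,z}(u)=B_\ell(u)+\phi(u)-zu.\tag{2.4}$$

We use three known results.

(a) Csáki, Khoshnevisan and Shi (1999) proved that the set of Brownian paths not reaching level 1 by time $x$ has Ornstein–Uhlenbeck capacity $O(x^{-1/2}\log^4x)$. In terms of the sheet this implies

$$P\{\text{for some }\tau\in[1,2],\ W_\tau\ge-1\text{ on }[0,x]\}=O(x^{-1/3}).\tag{2.5}$$

If the minorant had a corner at $0$, then $B_\ell\ge-C\epsilon$ on $[0,\epsilon]$ for all small $\epsilon$. By (2.5) this almost surely happens for no $\ell$. Hence reflecting the sheet in $x$ changes $\zeta$ into $-\zeta$.

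(b) Let $E$ be determined by $\{W_\tau\mid\tau\le a\}$ and $E'$ by $\{W_\tau\mid\tau\ge ae^d\}$, and put $\rho=e^{-d/2}$. Then

$$P(E\cap E')\le(PE\cdot PE')^{1/(1+\rho)},\qquad |P(E\cap E')-PE\cdot PE'|\le\rho\,(PE\cdot PE')^{1/2}.\tag{2.6}$$

Indeed, by the Markov property $P(E\cap E')$ is the expected product of $P(E\mid W_a)$ and $P(E'\mid W_{ae^d})$. These are functions of Gaussian processes with correlation $\rho$. The bounds are the hypercontractive inequality of Nelson (1973) and the correlation inequality of Gebelein (1941).

(c) Consider independent, identically distributed variables with mean $0$, variance $1$ and a moment generating function finite near $0$. Komlós, Major and Tusnády (1975, 1976) couple their partial sums with a Brownian motion so that the largest of the first $n$ differences exceeds $C\log n+x$ with probability at most $Ce^{-cx}$.

THEOREM 2.6. *Assume (2.1)–(2.3). The observations and $W$ can be defined on one probability space so that, for some $\delta>0$,*

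$$P\{|Z_{[\tau]}-\zeta(\log\tau)|>\tau^{-\delta}\text{ for some }\tau\ge M\}=O(M^{-\delta}).$$

PROOF. Define $d_n$ by $c_n=\beta d_n^\gamma$, and put $v_n=gnd_n=\sigma^2/c_n^2$. Each of $c_n$, $d_n$ and $1/v_n$ is a constant times a negative power of $n$. Let $\chi_j(x)=I(t_j\le t+x)-I(t_j\le t)$ and, for $|u|\le1/d_n$,

$$S_{n,z}(u)=(p(1-p)v_n)^{-1/2}\sum_{j\le n}\chi_j(d_nu)\,\big(p-I(Y_j\le\xi(t)+c_nz)\big).$$

A sample percentile exceeds $y$ exactly when the sum of $p-I(Y_j\le y)$ over the sample is positive. So by (1.1), $\hat\xi_n(t_i)>\xi(t)+c_nz$ exactly when every minimizer of $S_{n,z}$ is less than $(t_i-t)/d_n$. Applying this to the observation points adjacent to $t$ gives

$$\Delta S_{n,z}>0\ \Rightarrow\ Z_n\ge z,\qquad\Delta S_{n,z}<0\ \Rightarrow\ Z_n\le z.\tag{2.7}$$

*Construction.* Write $Y_j=F_{t_j}^{-1}(U_j)$ with independent uniform $U_j$, and put $e_j=(p-I(U_j\le p))/(p(1-p))^{1/2}$. For a large fixed integer $m$, divide the indices into blocks $(i-1)^m<j\le i^m$, of sizes $b_i$. Let $\nu_i(x)$ be the sum of $\chi_j(x)$ over block $i$.

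Within each block, and on each side of $t$, list the $e_j$ in order of distance from $t$ and apply (c). We obtain independent two-sided Brownian motions $W^{(i)}$ such that $W^{(i)}(\nu_i(x))$ approximates the sum of $\chi_j(x)e_j$ over block $i$. Let $\overline W$ be a sheet whose increment over the $i$th block is $W^{(i)}(b_ix)$, and put $W_\tau(x)=(gd_1)^{-1/2}\overline W_\tau(gd_1x)$. Then $B_{\log n}(u)=v_n^{-1/2}\overline W_n(gd_nu)$.

Now let $N$ be a large integer, $N\le\tau\le2N$, $n=[\tau]$ and $\ell=\log\tau$. Put $\Lambda=\log N$ and $D=\Lambda^{2k/\gamma}$, and let $z$ range over the multiples of $1/N$ with $|z|\le\Lambda^k$. The letter $\Pi$ stands for some fixed power of $\Lambda$. Call a statement *likely* if it holds for all these $\tau$ and $z$ except with probability $O(N^{-a})$ for every $a$. Union bounds over polynomially many tails of size $e^{-c\Lambda^2}$ give likely statements.

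The Gaussian tail of the maximum of a sheet, applied on dyadic intervals, shows that it is likely that

$$|B_\ell(u)|\le\Lambda(|u|+|u|^{1/2}+N^{-1})\quad\text{for all }u.\tag{2.8}$$

Comparing the values of the minorant at $-1,0,1$ then gives $|\zeta(\ell)|\le C\Lambda^{1+1/\gamma}<\Lambda^k-1$. Also $X_{\ell,z}(u)>0$ for $|u|\ge D$.

*The range $|u|\le D$.* By (2.3) there is $\delta_0>0$, not depending on $m$, such that

$$\Big|\sum_{j\le n'}\chi_j(d_nu)-gn'd_nu\Big|\le v_nN^{-2\delta_0}\quad\text{for all }n'\le n.\tag{2.9}$$

By (c) and the modulus of continuity of Brownian motion, it is likely that each complete block contributes at most $\Pi(1+v_n^{1/2}N^{-\delta_0})$ to $\sum_{j\le n}\chi_j(d_nu)e_j-\overline W_n(gd_nu)$. There are at most $(2N)^{1/m}$ such blocks. The incomplete block adds variance at most $\Pi v_n(N^{-1/m}+N^{-2\delta_0})$ to either process. Hence it is likely that

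$$\Big|v_n^{-1/2}\sum_{j\le n}\chi_j(d_nu)e_j-B_{\log n}(u)\Big|\le\Pi\big(N^{1/m}(v_n^{-1/2}+N^{-\delta_0})+N^{-1/(2m)}\big).$$

For large $m$ the right side is at most a negative power of $N$. Replacing $\log n$ by $\ell$ likely costs at most $\Pi N^{-1/2}$.

The rest of $S_{n,z}$ is formed from the variables $I(U_j\le p)-I(Y_j\le\xi(t)+c_nz)$. At most $\Pi v_n$ of them enter, each with variance at most $\Pi c_n$. By Bernstein's inequality their normalized sum is likely within $\Pi(c_n^{1/2}+v_n^{-1/2})$ of its mean. By (2.1) and (2.2) that mean is

$$v_n^{-1}\sum_{j\le n}\chi_j(d_nu)\big(\phi'((t_j-t)/d_n)-z+O(N^{-c})\big).$$

Integration by parts and (2.9) show that this equals $\phi(u)-zu+O(N^{-c})$. Thus, for some $\delta_1>0$, it is likely that $|S_{n,z}-X_{\ell,z}|\le N^{-\delta_1}$ on $[-D,D]$.

*The range $|u|\ge D$.* Let $x_0$ be small and fixed, and suppose first that $|u|\le x_0/d_n$. The sum $S_{n,z}(u)$ has at most $Cv_n|u|$ terms, each with mean at least $-C\Lambda^k/v_n$ after normalization. At least $cv_n|u|$ of them come from the outer half of the interval and have mean at least $c|u|^\gamma/v_n$. So $ES_{n,z}(u)\ge c|u|^{1+\gamma}$. Beyond $x_0/d_n$ the mean is nondecreasing in $|u|$, because $\xi$ is monotone.

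Therefore $ES_{n,z}(u)\ge2\Lambda|u|$ for all $D\le|u|\le1/d_n$. By Bernstein's inequality the centered sum is likely at most $\Lambda|u|$ in absolute value, and then $S_{n,z}(u)>0$. Both processes vanish at $0$, so it is likely that

$$|\Delta S_{n,z}-\Delta X_{\ell,z}|\le2N^{-\delta_1}.\tag{2.10}$$

*Conclusion.* Put $\delta=\delta_1/3$. Suppose that $X_{\ell,\zeta(\ell)}$ has a minimizer in $[-N^{-\delta},N^{-\delta}]$. Under (2.8) its minimum is then at least $-\Pi N^{-\delta/2}$, so that $B_\ell\ge-N^{-\delta/3}$ on $[0,N^{-\delta/2}]$. By scaling and (2.5), this happens for some $\tau\in[N,2N]$ with probability $O(N^{-\delta/18})$.

Otherwise, since $\zeta(\ell)$ is the slope of the minorant at $0$, there is a minimizer below $-N^{-\delta}$ and another above $N^{-\delta}$. For $\epsilon\ge N^{-\delta}$ it follows that

$$\Delta X_{\ell,\zeta(\ell)-\epsilon}\ge N^{-2\delta},\qquad\Delta X_{\ell,\zeta(\ell)+\epsilon}\le-N^{-2\delta}.$$

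Now (2.7) and (2.10) give $|Z_n-\zeta(\ell)|\le2N^{-\delta}$. Sum the exceptional probabilities over $N=2^iM$ and decrease $\delta$. ∎

We next find the high level behavior of $\zeta$. Write $\Theta=\Theta(z)=z^{-k}e^{-\Psi(z)}$.

THEOREM 2.7. *There are constants $C_0,K\in(0,\infty)$, depending only on $\gamma$, such that, for each $T>0$ and as $z\to\infty$,*

$$P\{\zeta(0)>z\}\sim2C_0\Theta(z),$$

$$P\{\sup_{[0,T]}\zeta>z\}\sim KTe^{-\Psi(z)},\qquad P\{\sup_{[0,T]}|\zeta|>z\}\sim2KTe^{-\Psi(z)}.$$

For $\gamma=1$ the first relation is due to Groeneboom (1989). Two lemmas precede the proof. Let $B$ be a two-sided Brownian motion and put

$$X(x)=B(x)+\phi(x)-zx,\qquad h=z^{1/\gamma},\qquad w(x)=z-x^\gamma,\qquad\lambda(x)=\gamma x^{\gamma-1}.$$

Then $z^2h=z^k$ and $\int_0^hw^2=2A_1z^k$. For $y>0$ and a bounded continuous $f$ let

$$R(y,f)=\{zX(x)+f(x/h)>-y\text{ for all }x\ge0\}.$$

LEMMA 2.8. *There is $C_0\in(0,\infty)$ such that $PR(y,0)/\Theta\to C_0ye^y$ for each $y>0$. For large $z$ the ratio is at most $Cye^y$ for all $y>0$.*

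PROOF. The reduction to an Airy operator follows Groeneboom (1989). When $\gamma\ne1$ the operator varies with $x$, and we track its ground state. Maillard and Zeitouni (2016) use this idea for branching Brownian motion.

For constant $\lambda>0$, consider $-\frac12d^2/dv^2+\lambda v$ on $L^2(0,\infty)$ with zero boundary condition. Its lowest eigenvalue is $2^{-1/3}\omega\lambda^{2/3}$, its spectral gap is a constant times $\lambda^{2/3}$, and its ground state is proportional to $\mathrm{Ai}((2\lambda)^{1/3}v-\omega)$. Let $e(x)$ be the lowest eigenvalue and $\psi_x$ the positive ground state of norm one for $\lambda=\lambda(x)$. Then $\int_0^he=A_2z^{k/3}$. By scaling, $\|\psi_{x+d}-\psi_x\|\le Cd/x$. Define

$$Q_{a,b}f(v)=E\Big[\exp\Big(\int_a^b(e-\lambda B)\,dx\Big)f(B(b));\ B>0\text{ on }[a,b]\ \Big|\ B(a)=v\Big].$$

We claim that $Q_{a,b}$ is a contraction for $1\le a<b$ and that, when $\|f\|,\|\tilde f\|\le1$,

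$$|\langle f,Q_{a,b}\tilde f\rangle-\langle f,\psi_a\rangle\langle\psi_b,\tilde f\rangle|\le Ca^{-(2\gamma+1)/12}+C\Big(\int_a^be\Big)^{-1/2}.\tag{2.11}$$

Divide $[a,b]$ by points $x_0,\dots,x_n$ at spacing $d$. Let $T_i$ be $Q_{x_i,x_{i+1}}$ with $\lambda$ and $e$ frozen at $x_i$. It is a self-adjoint contraction which fixes $\psi_{x_i}$. Put $f_0=f$ and

$$f_{i+1}=T_if_i=\alpha_i\psi_{x_i}+r_i,\qquad\alpha_i=\langle f_i,\psi_{x_i}\rangle,\quad r_i\perp\psi_{x_i}.$$

The spectral gap gives $\|f_i\|^2-\|f_{i+1}\|^2\ge c\,e(x_i)d\,\|r_i\|^2$, so that $\sum e(x_i)d\,\|r_i\|^2\le C$. Also

$$|\alpha_{i+1}-\alpha_i|\le C(d/x_i)^2+C(d/x_i)\|r_i\|.$$

By the Cauchy–Schwarz inequality, as $d\to0$,

$$\sum|\alpha_{i+1}-\alpha_i|\le C\Big(\int_a^\infty\frac{dx}{x^2e(x)}\Big)^{1/2}+o(1)\le Ca^{-(2\gamma+1)/6}+o(1).$$

For some $i$ we have $\|r_i\|^2\le C/\int_a^be+o(1)$. Since the norms of the $f_i$ do not increase,

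$$\|f_n-\alpha_n\psi_b\|^2\le\alpha_i^2-\alpha_n^2+\|r_i\|^2.$$

Finally, $\langle f_n,\tilde f\rangle=\langle f,T_0\cdots T_{n-1}\tilde f\rangle\to\langle f,Q_{a,b}\tilde f\rangle$ by dominated convergence. This proves the claim.

Let $\pi(v)=P\{v+X(x)-X(h)>0\text{ for all }x\ge h\}$. Remove the drift $-w$ on $[0,h]$ by the Cameron–Martin formula, and use $\int_0^hw\,dB=-zB(0)+\int_0^h\lambda B\,dx$. This gives

$$PR(y,0)=\exp(y-A_1z^k-A_2z^{k/3})\,(Q_{0,h}\pi)(y/z).$$

Put $b=h-\lambda(h)^{-2/3}$, so that $b\sim h$, and $\tilde\pi=\lambda(h)^{1/6}Q_{b,h}\pi$. Let $q_a$ be $z/y$ times the kernel of $Q_{0,a}$ started at $y/z$. Since $z^{A_3-k}=z^{-1}(\lambda(h)/\gamma)^{-1/6}$,

$$PR(y,0)/\Theta=\gamma^{-1/6}\,ye^y\,\langle q_a,Q_{a,b}\tilde\pi\rangle.\tag{2.12}$$

The killed heat kernel at time 1, started at $v$, has norm at most $Cv$. Hence $\|q_a\|\le\|q_1\|\le C$ for all $y$ and all $a\ge1$.

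Rescale $x-h$ by $\lambda(h)^{2/3}$ and heights by $\lambda(h)^{1/3}$. Then $[b,h]$ has length one, $\lambda$ tends to $1$ on it, and the convex drift beyond $h$ tends to $x^2/2$. It follows that $\tilde\pi(v)\le C\lambda(h)^{1/6}\exp(-\lambda(h)^{1/3}v/2)$, so $\|\tilde\pi\|\le C$. With (2.12) this proves the uniform bound. Dominated convergence also gives

$$\langle\psi_b,\tilde\pi\rangle\to\kappa=\int_0^\infty\psi^*(v)\,P\{v+B(x)+x^2/2>0\text{ for all }x\ge0\}\,dv>0,$$

where $\psi^*$ is the ground state for $\lambda=1$.

Let $\mathcal B$ be a three-dimensional Bessel process started at $y/z$. Then

$$\langle q_a,\psi_a\rangle=E\Big[\exp\Big(\int_0^a(e-\lambda\mathcal B)\,dx\Big)\,\psi_a(\mathcal B(a))/\mathcal B(a)\Big].$$

For fixed $a$ this converges, as $z\to\infty$, to a limit which does not depend on $y$. By (2.11), the upper and lower limits of the inner product in (2.12) lie within $Ca^{-(2\gamma+1)/12}$ of $\kappa$ times that limit. Since $a$ is arbitrary, the inner product converges to a constant.

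To see that the constant is positive, let $f$ be $\psi_a$ restricted to a compact subinterval of $(0,\infty)$ so large that $\langle f,\psi_a\rangle\ge\frac12$. For $a$ large and fixed, (2.11) gives $\liminf\langle f,Q_{a,b}\tilde\pi\rangle\ge\kappa/4$. The Bessel representation shows that $q_a$ is bounded away from zero on this subinterval for $y/z\le1$. Thus $q_a\ge cf$. As $Q_{a,b}\tilde\pi\ge0$, the lemma follows. ∎

Fix $L>1$. Let $\mathcal C$ be the space of continuous functions on $[0,\infty)$ which vanish at $0$ and are constant on $[L,\infty)$, with the uniform norm. Write $\mu(f)=\int_0^1f(v)\gamma v^{\gamma-1}dv$. For finite $\mathcal K\subset\mathcal C$ put

$$H(\mathcal K)=\sum_{\emptyset\ne\mathcal J\subset\mathcal K}(-1)^{|\mathcal J|+1}\exp\mu\big(\min_{f\in\mathcal J}f\big).$$

For compact $\mathcal K$ let $H(\mathcal K)$ be the supremum of this quantity over finite subsets.

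LEMMA 2.9. *For compact $\mathcal K\subset\mathcal C$ and $y>0$,*

$$\Theta^{-1}P\Big(\bigcup_{f\in\mathcal K}R(y,f)\Big)\to C_0ye^yH(\mathcal K).$$

PROOF. First take a single smooth $f$. The variable $J=(zh)^{-1}\int_0^\infty f'(x/h)\,dB(x)$ has variance $z^{-k}\|f'\|^2$, which tends to $0$. Its covariance with $\int_0^hw\,dB$ is $\int_0^1f'(v)(1-v^\gamma)\,dv=\mu(f)$. By the Cameron–Martin formula,

$$PR(y,f)=(1+o(1))\,E[e^J;R(y,0)].$$

On $R(y,0)$ we have $\int_0^hw\,dB-2A_1z^k=\int_0^h\lambda X\,dx>-y$. Hence, for $m\ge0$,

$$E[e^{mJ};R(y,0)]\le E\exp\Big(mJ+y+\int_0^hw\,dB-2A_1z^k\Big)=\exp\Big(y-A_1z^k+m\mu(f)+\frac{m^2\|f'\|^2}{2z^k}\Big).\tag{2.13}$$

Take $m=\epsilon z^k$. By Lemma 2.8, $\log PR(y,0)=-A_1z^k+o(z^k)$, so Jensen's inequality gives

$$\limsup\ \log E[e^J\mid R(y,0)]\le\mu(f)+\epsilon\|f'\|^2/2.$$

The same bound holds for $-f$, and the product of the conditional means of $e^J$ and $e^{-J}$ is at least one. Since $\epsilon$ is arbitrary, $PR(y,f)/\Theta\to C_0ye^ye^{\mu(f)}$.

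If $\sup|f-\tilde f|\le\epsilon<y$, then $R(y-\epsilon,\tilde f)\subset R(y,f)\subset R(y+\epsilon,\tilde f)$. This extends the limit to every $f\in\mathcal C$. Since $R(y,f)\cap R(y,\tilde f)=R(y,\min(f,\tilde f))$, inclusion–exclusion settles the case of finite $\mathcal K$. For compact $\mathcal K$, finite subsets give the lower bound. An $\epsilon$-net, with $y+\epsilon$ in place of $y$, gives the upper bound. ∎

PROOF OF THEOREM 2.7. *Intervals of length $Sz^{-k}$.* Fix $S\ge0$. The process $W'_\theta=\theta W_{1/\theta}$ is again a sheet. After a change of scale, (2.4) says that $\zeta(-\log\theta)>z$ exactly when

$$\Delta\big(W'_\theta(x)+\phi(x)-z\theta^{1/k}x\big)>0.$$

Let $\theta=\exp(rz^{-k})$ with $0\le r\le S$, and take $B=W_1'$. Multiplied by $z$, the function in parentheses is $zX(x)+f_{r,z}(x/h)$, where

$$f_{r,z}(v)=V_{z^k(\theta-1)}(v)-z^k(\theta^{1/k}-1)v$$

and $V$ is a standard sheet independent of $B$. Only distributions matter, so we may use the same $V$ for all $z$. Then $f_{r,z}(v)\to f_r(v)=V_r(v)-rv/k$ uniformly on $[0,S]\times[-L,L]$.

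Replace $f_{r,z}$ and $f_r$ outside $[-L,L]$ by their values at $\pm L$. To bound the effect, let $W^*(x)$ be the maximum of $|W'_\theta(x')|$ over $\theta\le2$ and $|x'|\le|x|$. Except with probability $Ce^{-cLz^k}$, we have $W^*(x)\le z|x|$ for all $|x|\ge Lh$. If $L^\gamma>5(\gamma+1)$, both the original and the modified functions are then positive for $|x|\ge Lh$, and $\Delta$ is unchanged. Fix $L$ so large that the exceptional probability is $O(e^{-2A_1z^k})$. The modified $|f_{r,z}|$ are bounded by a function $\Gamma$ of $V$ which does not depend on $z$ and has all exponential moments.

Apart from the exceptional set, the event that $\zeta$ exceeds $z$ on our interval is

$$\bigcup_{0\le r\le S}R(y_r,f_{r,z}),\qquad y_r=-\inf_{x\le0}\big(zX(x)+f_{r,z}(x/h)\big).$$

Put $x=-u/z^2$. Then $x/h=-uz^{-k}$ and $zX(x)=B'(u)+u+z^{-2\gamma-1}\phi(u)$. Here $B'$ is a Brownian motion independent of $V$ and of the right half of $B$, and we hold it fixed as well. It follows that

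$$y_r\to Y=\sup_{u\ge0}(-B'(u)-u)$$

uniformly in $r$, and that $y_r\le Y+\Gamma$. The variable $Y$ is exponential with rate 2, so $E(Ye^Y)=2$.

Condition on $B'$ and $V$. For small $\epsilon$ and large $z$ the union lies between $\bigcup_rR(Y-\epsilon,f_r)$ and $\bigcup_rR(Y+\epsilon,f_r)$, to which Lemma 2.9 applies. The union is always contained in $R(Y+2\Gamma,0)$. By Lemma 2.8, its conditional probability divided by $\Theta$ is therefore at most $C(Y+2\Gamma)e^{Y+2\Gamma}$, which is integrable. Dominated convergence and stationarity give

$$\Theta^{-1}P\{\sup_{[0,Sz^{-k}]}\zeta>z\}\to K(S)=2C_0\,EH(\{f_r\mid0\le r\le S\})<\infty.\tag{2.14}$$

The case $S=0$ is the first assertion.

*Intervals of length $T$.* We use the double sum method of Pickands (1969), with (2.6) in place of bivariate normal estimates. Let $E_i$ be the event that $\zeta$ exceeds $z$ on $[iz^{-k},(i+1)z^{-k}]$. Then $PE_i\le C\Theta\le e^{-cz^k}$. Since $2/(1+e^{-d/2})=1+\tanh(d/4)$, (2.6) gives

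$$P(E_i\cap E_{i+j})\le C\Theta e^{-cj},\qquad1\le j\le(T+1)z^k.\tag{2.15}$$

Collect the $E_i$ in groups of $S$ consecutive events. The sum of (2.15) over pairs whose first member lies in a given group and whose second lies in a later group is at most $C\Theta$, with $C$ independent of $S$. By Bonferroni's inequalities and (2.14), all limit points of

$$P\{\sup_{[0,T]}\zeta>z\}/(Tz^k\Theta)$$

lie between $(K(S)-C)/S$ and $K(S)/S$. This holds for every integer $S\ge1$. The ratio therefore converges, and its limit is

$$K=2C_0\lim_{S\to\infty}S^{-1}EH(\{f_r\mid0\le r\le S\}).\tag{2.16}$$

Keeping only every $j$th event gives $K\ge(K(1)-Ce^{-cj})/j$. This is positive for large $j$, since $K(1)\ge2C_0$.

*Absolute values.* Take $S=1$ in the first part. By (2.13) with $m=0$, $PR(y,0)\le e^{y-A_1z^k}$. Also $Ee^{3(Y+2\Gamma)/2}<\infty$. Hence the part of the exceedance event on which $Y+2\Gamma>A_1z^k/4$ has probability $O(e^{-9A_1z^k/8})$. Apart from the exceptional set, the remainder lies in $R(A_1z^k/4,0)$, which depends only on the half $x>0$ of the sheet.

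Thus, outside a set of probability $o(e^{-\Psi(z)})$, the event $\{\sup_{[0,T]}\zeta>z\}$ lies in an event of probability $O(z^ke^{-3A_1z^k/4})$ determined by that half. By reflection the same is true of $\{\inf_{[0,T]}\zeta<-z\}$ and the other half. The halves are independent, so both events occur with probability $o(e^{-\Psi(z)})$. ∎

PROOF OF THEOREM 2.1. Put $\ell_j=\log M+j$ for $j\ge0$. Let $E_j$ now be the event that $\zeta$ exceeds a level $b_j$ on $[\ell_j,\ell_{j+1}]$, and put $p_j=PE_j$. We first show that, uniformly as $\inf b_j\to\infty$,

$$P\Big(\bigcap_jE_j^c\Big)=\exp\Big(-\sum_jp_j\Big)+o(1).\tag{2.17}$$

Fix $J$. By Theorem 2.7 with $T=1$ and $T=J+1$, the sum of the exceedance probabilities of $J+1$ consecutive unit intervals at a common level is asymptotic to the probability of their union. Using the level $\min(b_i,b_j)$, we get $P(E_i\cap E_j)=o(p_i+p_j)$ for $0<|i-j|\le J$. For $|i-j|>J$, (2.6) gives

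$$P(E_i\cap E_j)\le p_ip_j+e^{-(|i-j|-1)/2}(p_i+p_j).$$

Since $J$ is arbitrary, any collection of the $E_j$ with $\sum p_j=m$ has a union of probability between $m-m^2-o(m)$ and $m$.

Given a small $\epsilon>0$, cut the indices into consecutive groups with $\sum p_j$ between $\epsilon$ and $2\epsilon$, a final group being allowed less. Keep at most the first $\epsilon^{-2}$ groups. Delete the first $J$ indices from each, where now $J\to\infty$ and $J\max p_j\to0$. By (2.6) the shortened groups are asymptotically independent. The probability of no exceedance in the retained groups is therefore $\exp(-(1+O(\epsilon))m)+o(1)$, where $m$ is their total mass. If any groups were discarded, then $m\ge1/(2\epsilon)$, and both the probability and the exponential in (2.17) are at most $e^{-c/\epsilon}+o(1)$. Letting $\epsilon\to0$ proves (2.17).

Put $z^{(j)}=z_{[Me^j]}$. By Theorem 2.6, outside a set of probability $O(M^{-\delta})$ the event in Theorem 2.1 lies between the two events $\bigcap E_j^c$ formed with

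$$b_j=z^{(j)}-e^{-\delta\ell_j}\qquad\text{and}\qquad b_j=z^{(j+1)}+e^{-\delta\ell_j}.$$

The perturbation changes $\Psi$ by $o(1)$, uniformly over the indices whose level is at most $\ell_j$. The remaining indices contribute $o(1)$ to $\sum_je^{-\Psi(b_j)}$, with or without the perturbation. Since $z_n$ is nondecreasing, Theorem 2.7 shows that in both cases

$$\sum_jp_j=(1+o(1))\,K\sum_{n\ge M}n^{-1}e^{-\Psi(z_n)}+o(1).$$

With (2.17) this proves the first assertion. The same argument applied to $|\zeta|$ proves the second. ∎

EXAMPLE 2.10. Let $F_s(y)=F((y-\xi(s))/a(s))$, where $F(0)=p$, $F'(0)>0$, $F''$ is bounded near $0$, and $a(\cdot)$ is positive and Hölder continuous at $t$. Then (2.2) holds with $\alpha=F'(0)/a(t)$. If $\xi'(t)>0$ and $\xi''$ is bounded near $t$, then (2.1) holds with $\gamma=1$ and $\beta=\xi'(t)$. If $t_j$ is the fractional part of $j\sqrt2$, then $n\sup_s|G_n(s)-s|=O(\log n)$, and (2.3) holds with $g=1$.

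**3. Random observation points and related estimators.** Corollaries 2.2–2.4 use only the conclusion of Theorem 2.1, and that theorem involves the data only through Theorem 2.6. This allows three extensions.

COROLLARY 3.1. *Let $(T_j,Y_j)$ be independent and identically distributed, with $Y_j$ distributed according to $F_s$ given $T_j=s$. Assume (2.1), (2.2), and that the distribution function $G$ of $T_j$ satisfies $G(s)-G(t)=g(s-t)+O(|s-t|^{1+\eta})$ with $g>0$. Then the conclusions of Theorem 2.1 and Corollaries 2.2–2.4 hold.*

PROOF. Represent the $T_j$ through uniform variables and apply Bernstein's inequality at the points $G(t)+i/n$. Monotonicity and the Borel–Cantelli lemma then show that almost every realization of $\{T_j\}$ satisfies (2.3). Apply Theorem 2.1 conditionally and use bounded convergence. ∎

COROLLARY 3.2. *Let $Y_j=\xi(t_j)+\sigma e_j$, where $\xi$ is nondecreasing and the $e_j$ are independent and identically distributed with mean $0$, variance $1$ and a moment generating function finite near $0$. Let $\hat\xi_n$ be the monotone least squares estimator. Under (2.1) and (2.3), the conclusions of Theorems 2.1 and 2.6 and Corollaries 2.2–2.4 hold.*

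PROOF. The estimator is (1.1) with means in place of percentiles. Hence (2.7) holds for

$$S_{n,z}(u)=\sigma^{-1}v_n^{-1/2}\sum_{j\le n}\chi_j(d_nu)(Y_j-\xi(t)-c_nz).$$

The proof of Theorem 2.6 applies with the present $e_j$. The part of $S_{n,z}$ not formed from the $e_j$ is now nonrandom, and equals the mean computed there. ∎

COROLLARY 3.3. *Let $\hat f_n$ be Grenander's estimator, based on a random sample from a nonincreasing density $f$ on $(0,\infty)$. Suppose that $f(t)>0$ and that $\xi=-f$ satisfies (2.1). Put $\sigma=g=f(t)$ and $Z_n=(f(t)-\hat f_n(t))/c_n$. Then the conclusions of Theorems 2.1 and 2.6 and Corollaries 2.2–2.4 hold.*

PROOF. Let $G$ and $G_n$ be the true and empirical distribution functions. Since $-\hat f_n$ is the slope of the greatest convex minorant of $-G_n$, (2.7) holds for

$$S_{n,z}(u)=nv_n^{-1/2}\big(G_n(t)-G_n(t+d_nu)+(f(t)-c_nz)d_nu\big),\qquad t+d_nu\ge0.$$

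Its mean is convex in $u$, and by (2.1) equals $\phi(u)-zu+O(N^{-c})$ on $[-D,D]$. The mean therefore exceeds $2\Lambda|u|$ for $|u|\ge D$. Since $|G(t+x)-G(t)|\le C|x|$, Bernstein's inequality disposes of that range as before.

For $|u|\le D$ we use the empirical process theorem of Komlós, Major and Tusnády (1975). It provides a sheet $W^\circ$ such that the largest difference, over $m\le n$ and all $s$, between $m(G_m(s)-G(s))$ and $W^\circ_m(G(s))-G(s)W^\circ_m(1)$ exceeds $(C\log n+x)\log n$ with probability at most $Ce^{-cx}$. Take $\overline W_\tau(x)=W^\circ_\tau(G(t))-W^\circ_\tau(G(t)+x)$, extended to all real $x$.

After normalization, the term containing $W_n^\circ(1)$ is likely at most $\Pi d_n^{1/2}$. Replacing $G(t+d_nu)-G(t)$ by $gd_nu$ likely costs at most $\Pi d_n^{\gamma/2}$. This gives (2.10), and the rest of the proof is unchanged. ∎

For $\gamma=1$ the envelope $c_na_n=(6f(t)|f'(t)|\log\log n/n)^{1/3}$ is the one found by Dümbgen, Wellner and Wolff (2016). Under (2.1), Corollary 3.3 supplies the next two terms of their law and the limit distribution of the running maximum.

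## REFERENCES

[1] CASADY, R. J. and CRYER, J. D. (1976). Monotone percentile regression. *Ann. Statist.* **4** 532–541.

[2] CSÁKI, E., KHOSHNEVISAN, D. and SHI, Z. (1999). Capacity estimates, boundary crossings and the Ornstein–Uhlenbeck process in Wiener space. *Electron. Comm. Probab.* **4** 103–109.

[3] DARLING, D. A. and ERDŐS, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

[4] DÜMBGEN, L., WELLNER, J. A. and WOLFF, M. (2016). A law of the iterated logarithm for Grenander's estimator. *Stochastic Process. Appl.* **126** 3854–3864.

[5] DUROT, C., KULIKOV, V. N. and LOPUHAÄ, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

[6] ERDŐS, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43** 419–436.

[7] GEBELEIN, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21** 364–379.

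[8] GROENEBOOM, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

[9] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

[10] MAILLARD, P. and ZEITOUNI, O. (2016). Slowdown in branching Brownian motion with inhomogeneous variance. *Ann. Inst. H. Poincaré Probab. Statist.* **52** 1144–1160.

[11] NELSON, E. (1973). The free Markoff field. *J. Functional Analysis* **12** 211–227.

[12] PICKANDS, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

[13] WRIGHT, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9** 443–448.

[14] WRIGHT, F. T. (1984). The asymptotic behavior of monotone percentile regression estimates. *Canad. J. Statist.* **12** 229–236.
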